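# A Sharp Count Threshold for Inference in Multitype Branching Processes with Negative Binomial Offspring

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability generating functions permit exact inference in partially observed branching processes, but at a cost that is exponential in the number of types. We determine when approximate inference can avoid this cost for processes with Poisson immigration, binomial detection, and negative binomial offspring of fixed rational dispersion $\kappa$. There is a finite threshold $\tau$ that depends only on $\kappa$. If every observed count is at least $\tau$, the log-likelihood can be estimated to additive error $\varepsilon$, and the hidden counts sampled to total variation error $\varepsilon$, in randomized time polynomial in $1/\varepsilon$ and the binary length of the input. The numbers of types and time steps, the mean offspring matrices, and the detection probabilities are unrestricted. If counts equal to $\tau-1$ are allowed, it is NP-hard to approximate the likelihood even within a factor exponential in the number of types. We prove that $\tau=\max(2,\lceil 1/\kappa\rceil)$ for $\kappa\le 1$, and that $(\kappa-2)/4\le\tau\le\lceil 1+\kappa^2\rceil$ for $\kappa>1$. With Poisson offspring, approximation remains NP-hard under every fixed lower bound on the counts.

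## 1. Introduction

Populations and epidemics are usually monitored through incomplete counts, collected repeatedly over many regions, age groups, or other types. Branching processes are a standard model for such data. Fitting them requires summing over the unobserved population sizes, which are unbounded and are coupled across both time and type.

For a single type, this sum can be computed exactly. Winner & Sheldon (2016) represented the messages of the forward algorithm by probability generating functions (PGFs). Winner et al. (2017) extended the method to general offspring and immigration laws through nested automatic differentiation, and Sheldon et al. (2018) improved its speed and stability. Zaiser et al. (2023) extended it to several variables. These algorithms are polynomial in the sum $Y$ of the observed counts, but with $d$ types the exponent of $Y$ grows with $d$. Larger problems are handled by Gaussian, Poisson, or moment-matching approximations (Whitehouse et al., 2023; Lewis et al., 2025; Boudreau & St-Onge, 2026), whose error on a given data set cannot be made as small as one wishes.

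Winner et al. (2017) asked how broad a class of latent count models admits efficient inference by their approach. We study the underlying question for all algorithms: when is inference tractable in a reproducing population with arbitrarily many types? We concentrate on negative binomial offspring, the standard model of variable infectiousness (Lloyd-Smith et al., 2005), together with Poisson immigration and binomial detection.

The answer is governed by the *smallest observed count*. For each fixed rational dispersion $\kappa$ there is a finite threshold $\tau$. When all counts reach $\tau$, we give a fully polynomial randomized approximation scheme (FPRAS) for the likelihood and an approximate sampler for the joint posterior of all hidden counts (Theorem 2). The running time is polynomial in $d$, in the number of time steps, in $\log Y$, and in the bit length of the parameters. It remains polynomial when a bounded number of counts fall below $\tau$. If the lower bound on the counts is reduced by one, approximation becomes NP-hard (Theorem 3). We know of no earlier polynomial-time guarantee for this model with an unbounded number of types.

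The threshold is small in cases of interest (Theorem 1). It is $2$ for geometric offspring. It is $7$ for $\kappa=0.16$, the value that Lloyd-Smith et al. estimated for SARS. For Poisson offspring it is infinite, so in this setting overdispersion makes inference easier.

Our approach sums out each latent count and keeps the total fertility of the individuals it represents. This leaves one factor in two real variables for each observation. The factor is an infinite mixture of gamma densities, and the main step is to prove that it is jointly log-concave once the observed count is large enough. Conversely, we show that any failure of log-concavity, for any mixed Poisson offspring law with finite positive mean, can be amplified into a reduction from maximum cut.

The results have limits. They do not cover individuals that survive and are counted again. For $\kappa>1$ we characterize $\tau$ by an inequality in one variable, but only bound its value. The hardness is worst-case, and we do not optimize the degree of the polynomial running time. Approximation is necessary, since exact inference is #P-hard even above the threshold (Proposition 9).

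## 2. Model and Problem Statement

There are $K$ time steps and $d$ types. A *cell* $v=(k,i)$ is a time step together with a type. Cell $v$ receives a Poisson number of immigrants with mean $\lambda_v\ge0$. Every individual independently draws a *fertility* $\nu$ from a fixed law $\pi$ on $[0,\infty)$ with mean $\bar\nu\in(0,\infty)$. Given $\nu$, an individual in cell $u$ has $\operatorname{Poisson}(\nu R_{uv})$ children in cell $v$, independently over $v$. Here $R_{uv}\geq 0$, and $R_{uv}=0$ unless $u$ belongs to an earlier time step than $v$. Each individual in $v$ is detected independently with probability $\rho_v$.

Let $N_v$ be the population of $v$, let $\xi_v$ be its total fertility, and let $Y_v$ be the number detected. Conditionally on the earlier time steps, the cells of a time step are independent, with

$$\mu_v=\lambda_v+\sum_uR_{uv}\xi_u,\qquad N_v\sim\operatorname{Poisson}(\mu_v),\tag{1}$$

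$$\xi_v=\sum_{i=1}^{N_v}\nu_{v,i},\qquad Y_v\sim\operatorname{Binomial}(N_v,\rho_v).\tag{2}$$

*Negative binomial offspring with dispersion $\kappa$* means that $\pi$ is the gamma law with shape $\kappa$ and scale one. Any other scale can be absorbed into $R$. The case $\kappa=1$ gives geometric offspring. *Poisson offspring* means that $\pi$ is the point mass at one.

**Problem Statement.** The law $\pi$ is fixed. The input lists rational parameters $\lambda,R,\rho$ and counts $y=(y_v)$, all in binary. Its length is $\ell\ge \max(2,Kd)$. Given $\varepsilon\in(0,1/2)$, we seek to:

- Decide whether the likelihood $\mathcal L=\Pr(Y_v=y_v\text{ for all }v)$ is zero.
- If it is not, estimate $\log\mathcal L$ within $\varepsilon$, with probability at least $3/4$.
- Sample $(N_v)$ from a law within total variation distance $\varepsilon$ of its posterior.

An FPRAS solves the first two problems in time polynomial in $\ell$ and $1/\varepsilon$. We ask for the logarithm because $\mathcal L$ can be doubly exponentially small. Implied constants may depend on $\pi$.

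**Connections to Other Models.** When $d=1$ and children appear in the next time step, this is the model of Winner et al. (2017) with Poisson immigration and mixed Poisson offspring. Longer delays give renewal models of epidemics with arbitrary generation intervals. Gamma fertilities are due to Lloyd-Smith et al. (2005), and their totals have been used as latent variables by Johnson et al. (2021).

With two time steps and perfect detection, the negative binomial model is a gamma–Poisson factor model, a close relative of latent Dirichlet allocation. For that model, Sontag & Roy (2011) obtained efficient approximate inference from log-concavity of the prior, and proved hardness for extremely small Dirichlet parameters. Theirs is the closest precedent we know for our dichotomy. With imperfect detection, the gamma shapes are themselves hidden, and their laws depend on the other hidden variables.

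## 3. Methods

We first write the likelihood as an integral of local factors. We then determine when those factors are log-concave, and finally construct the algorithm.

### 3.1. Summing Out the Counts

Write $\operatorname{Poi}(y;\mu)=e^{-\mu}\mu^y/y!$, and let $\pi^{*n}$ be the law of a sum of $n$ fertilities. We use the conventions $0^0=1$ and $1/\Gamma(0)=0$.

**Proposition 1.** *The likelihood is the iterated integral, taken in time order,*

$$\mathcal L=\int\prod_vQ_{y_v,\rho_v}(\mu_v,d\xi_v),\qquad Q_{y,\rho}(\mu,\cdot)=\operatorname{Poi}(y;\rho\mu)\sum_{j\ge0}\operatorname{Poi}\big(j;(1-\rho)\mu\big)\,\pi^{*(y+j)}.\tag{3}$$

*For negative binomial offspring, put $q=1-\rho$. On $\xi>0$, the measure $Q_{y,\rho}(\mu,\cdot)$ has density*

$$f_{y,\rho}(\mu,\xi)=\frac{e^{-\mu-\xi}}{y!}\Big(\frac\rho q\Big)^y\,w_y(q\mu,\xi),\qquad w_y(\mu,\xi)=\sum_{n\ge y}\frac{\mu^n\,\xi^{\kappa n-1}}{(n-y)!\,\Gamma(\kappa n)},\tag{4}$$

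*where $q=0$ is read as a limit. Its only other mass is an atom of size $e^{-\mu}$ at zero when $y=0$.*

*Proof.* Given the past, the detected and undetected populations of $v$ are independent Poisson variables with means $\rho_v\mu_v$ and $(1-\rho_v)\mu_v$. Later cells depend on $v$ only through $\xi_v$. This gives (3). For (4), substitute the density $\xi^{\kappa n-1}e^{-\xi}/\Gamma(\kappa n)$ of $\pi^{*n}$. □

**Definition 1 (Threshold).** *A count $y$ is* regular *for $\pi$ if the finite measure*

$$M_y(d\mu,d\xi)=\mathbf 1_{\mu>0}\,d\mu\;Q_{y,1/2}(\mu,d\xi)$$

*on $\mathbb R^2$ has a log-concave density. The* threshold *$\tau$ is the least integer such that every count $y\ge\tau$ is regular, or $\infty$ if there is no such integer.*

The count zero is never regular, because $M_0$ gives positive mass to the line $\xi=0$. If $\pi$ has an atom, every $M_y$ gives positive mass to a line, so $\tau=\infty$. This includes Poisson offspring.

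For negative binomial offspring, $y$ is regular exactly when $y\ge1$ and $w_y$ is log-concave on $(0,\infty)^2$. By (4), $f_{y,\rho}$ is then log-concave for *every* $\rho\in(0,1]$. Thus the threshold does not depend on the detection probabilities.

### 3.2. Log-Concavity of the Factors

Throughout the rest of Section 3 the offspring law is negative binomial. Up to a monomial, $w_y$ is a Wright function of $t=\mu\xi^\kappa$. Let $N$ be the random index whose probabilities are proportional to the terms of $w_y(\mu,\xi)$. Its law depends on $(\mu,\xi)$ only through $t$, and its support starts at $n_0=\max(y,1)$. Write $\bar n=\mathbb E N$ and $\sigma^2=\operatorname{Var}N$.

**Proposition 2.** *For $a,b\geq0$, the function $\mu^a\xi^bw_y(\mu,\xi)$ is log-concave if and only if, for every $t>0$,*

$$\kappa\bar n-1+b>0\qquad\text{and}\qquad\frac1{\sigma^2}\ \ge\ \frac1{\bar n+a}+\frac{\kappa^2}{\kappa\bar n-1+b}.\tag{5}$$

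*Proof.* Multiply the Hessian of its logarithm on both sides by $\operatorname{diag}(\mu,\xi)$. Termwise differentiation shows that the result is

$$\sigma^2\begin{pmatrix}1\\ \kappa\end{pmatrix}\begin{pmatrix}1&\kappa\end{pmatrix}-\begin{pmatrix}\bar n+a&0\\0&\kappa\bar n-1+b\end{pmatrix}.$$

Since $\sigma^2>0$, this matrix is negative semidefinite exactly under (5). □

For large $t$, the two sides of the second inequality in (5) agree to leading order. We therefore need a variance bound that loses no constant factor. We use a discrete Brascamp–Lieb inequality. Such inequalities are known from the theory of birth–death chains (Caputo et al., 2009; Chafaï & Joulin, 2013; Chen & Wang, 2026), and we include a proof of the form we need.

**Proposition 3.** *Let $N$ have a positive probability mass function $p$ on $\{n_0,n_0+1,\dots\}$. Put $h(n_0)=0$ and $h(n)=p(n-1)/p(n)$ for $n>n_0$. If $h$ increases strictly to infinity, then*

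$$\operatorname{Var}N\le\sum_{n>n_0}\frac{p(n)}{1-h(n-1)/h(n)}.$$

*Proof.* Let $g(n)=p(n)^{-1}\sum_{i>n}(i-\bar n)p(i)$. Since $h\to\infty$, we have $g(n)=O(n)$, and $p$ decays faster than geometrically. This justifies the rearrangements below. Exchanging sums gives $\mathbb E g(N)=\operatorname{Var}N$. Also

$$h(n)g(n-1)-g(n)=n-\bar n,$$

where the first term is zero at $n_0$. Put $\Delta(n)=h(n+1)-h(n)$. Subtracting the identity at $n$ from the one at $n+1$ gives

$$1=\Delta(n)g(n)-[g(n+1)-g(n)]+h(n)[g(n)-g(n-1)].$$

Multiply by $p(n)g(n)$, sum over $n$, and use $p(n)h(n)=p(n-1)$. This yields

$$\mathbb Eg=\mathbb E[\Delta g^2]+\mathbb E\big[(g(N+1)-g(N))^2\big]\ge\mathbb E[\Delta g^2].$$

By Cauchy–Schwarz, $(\mathbb Eg)^2\le\mathbb E[\Delta g^2]\,\mathbb E[1/\Delta]$. Hence $\operatorname{Var}N\le\mathbb E[1/\Delta]$. Shifting the index by one turns $\mathbb E[1/\Delta]$ into the stated sum. □

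**Proposition 4.** *For every $y\ge0$ and $t>0$,*

$$\sigma^2\le\mathbb E\big[\mathbf 1_{N>n_0}\,\varphi_y(N)\big],\qquad\varphi_y(n)=\frac{(n-y)(n-2+\kappa)}{\kappa(n-y)+n-2}.\tag{6}$$

*Proof.* If $G$ is gamma with shape $a>0$, then $\operatorname{Var}G=a$ and $\operatorname{Cov}(G^\kappa,G)=\kappa\,\mathbb EG^\kappa$. Cauchy–Schwarz gives the inequality of Gurland (1956):

$$\frac{\Gamma(a)\Gamma(a+2\kappa)}{\Gamma(a+\kappa)^2}\ge1+\frac{\kappa^2}a.$$

For $n\ge n_0+2$, take $a=\kappa(n-2)$ to obtain

$$\frac{h(n-1)}{h(n)}=\frac{n-y-1}{n-y}\cdot\frac{\Gamma(\kappa(n-1))^2}{\Gamma(\kappa n)\Gamma(\kappa(n-2))}\le\frac{n-y-1}{n-y}\cdot\frac{n-2}{n-2+\kappa}=1-\frac1{\varphi_y(n)}.\tag{7}$$

At $n=n_0+1$, the first and last expressions both vanish. Thus $h$ is strictly increasing. It tends to infinity because $h(n)=(n-y)\Gamma(\kappa n)/\big(t\,\Gamma(\kappa(n-1))\big)$. Now apply Proposition 3. □

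**Theorem 1 (Value of the threshold).** *For negative binomial offspring with any dispersion $\kappa>0$, every count $y\ge\max(1/\kappa,\,1+\kappa^2)$ is regular. Moreover,*

$$\tau=\max\big(2,\lceil1/\kappa\rceil\big)\quad\text{if }\kappa\le1,\qquad\qquad\frac{\kappa-2}4\le\tau\le\lceil1+\kappa^2\rceil\quad\text{if }\kappa>1.$$

*Proof.* Let $y\ge\max(1/\kappa,1+\kappa^2)$, so that $y\ge2$. Put $m=\bar n-y>0$. Then $\bar n-1/\kappa\ge m$, so by Proposition 2 it suffices to prove

$$\frac1{\sigma^2}\ge\frac1{\bar n}+\frac\kappa{\bar n-1/\kappa}.\tag{8}$$

With $c=y-2\geq0$, polynomial division gives

$$\varphi_y(y+j)=\frac{j(j+c+\kappa)}{(1+\kappa)j+c}=(\text{affine in }j)-\frac{\kappa c\,(c+1+\kappa)}{(1+\kappa)^2}\cdot\frac1{(1+\kappa)j+c}.$$

This is concave for $j>0$ and has a nonnegative limit at $j=0$. By (6) and Jensen's inequality, $\sigma^2\le\varphi_y(\bar n)$. A direct calculation gives

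$$(\bar n-2+\kappa)\left[\frac1{\varphi_y(\bar n)}-\frac1{\bar n}-\frac\kappa{\bar n-1/\kappa}\right]=\frac{y-2}m+\frac{2-\kappa}{\bar n}-\frac{(\kappa-1)^2}{\bar n-1/\kappa}.\tag{9}$$

So (8) holds whenever the right side of (9) is nonnegative. All three denominators there are at least $m$. It is therefore enough that

$$y-2\ge(\kappa-1)^2+\max(\kappa-2,0).$$

For $\kappa\ge1$, this follows from $y-2\ge\kappa^2-1=(\kappa-1)^2+2(\kappa-1)$. For $\kappa<1$ and $y\ge3$, it is immediate.

The remaining case is $y=2$ with $1/2\le\kappa<1$. If $\kappa\bar n\ge2$, then $\bar n-1/\kappa\ge\bar n/2$, and the right side of (9) is at least $1/\bar n-1/(2\bar n)>0$. Suppose instead that $\kappa\bar n<2$. For integers $j\ge1$ we have $\varphi_y(y+j)\le j$, so (6) gives $\sigma^2\le m$. Also $m=\bar n-2<(1-\kappa)\bar n$. Therefore

$$\frac1{\sigma^2}\ge\frac{1-\kappa}m+\frac\kappa m\ge\frac1{\bar n}+\frac\kappa{\bar n-1/\kappa}.$$

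This proves regularity and both upper bounds on $\tau$.

For the lower bounds, we use Proposition 2 with $a=b=0$. If $1\le y<1/\kappa$, then $\bar n\to y$ as $t\to0$, and the first condition in (5) fails. If $\kappa=y=1$, then as $t\to0$,

$$\bar n=1+t-t^2/2+O(t^3),\qquad\sigma^2=t-t^2+O(t^3).$$

Hence $\sigma^2\big(1/\bar n+1/(\bar n-1)\big)=1+t/2+O(t^2)$, and the second condition fails. This determines $\tau$ for $\kappa\le1$.

Finally, let $\kappa>1$ and let $y$ be regular. Choose $t$ so that $\Pr(N=y)=1/2$. Then $m=\bar n-y\ge1/2$. Cauchy–Schwarz gives $m^2\le\frac12\mathbb E(N-y)^2$, so $\sigma^2\ge m^2$. Condition (5) implies $\kappa\sigma^2\le y+m$. Thus $y\ge\kappa m^2-m\ge(\kappa-2)/4$. □

**Corollary 1.** *Suppose the offspring law is negative binomial, all $y_v\ge\tau$, and $\mathcal L>0$. Then the posterior of $(\xi_v)$ is log-concave. For fixed $R$ and $\rho$, the log-likelihood is concave in $\lambda\in(0,\infty)^{Kd}$.*

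*Proof.* Each pair $(\mu_v,\xi_v)$ is linear in $(\lambda,\xi)$, so $\prod_vf_{y_v,\rho_v}(\mu_v,\xi_v)$ is jointly log-concave in $(\lambda,\xi)$. Marginals of log-concave functions are log-concave (Prékopa, 1973). □

Below the threshold, a fixed monomial restores log-concavity. This will let the algorithm tolerate a few small counts.

**Proposition 5.** *For every $y\ge0$, the function $\mu^\kappa\xi^{1+\kappa^2}w_y(\mu,\xi)$ is log-concave.*

*Proof.* Let $n>n_0$, so that $n\ge2$. The last equality in (7) shows that $\varphi_y(n)\le\varphi_0(n)$. Furthermore,

$$(1+\kappa)\varphi_0(n)=n+\frac{\kappa(\kappa-1)n}{\kappa n+n-2}\le n+\kappa.$$

By (6), $\sigma^2\le(\bar n+\kappa)/(1+\kappa)$. This is (5) with $a=\kappa$ and $b=1+\kappa^2$. □

### 3.3. Inference by Log-Concave Integration

Now fix a rational $\kappa$. We need two building blocks: a way to evaluate the factors, and a way to integrate their product.

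#### 3.3.1. Evaluating a Factor

Because the input is in binary, the series (4) can have exponentially many significant terms.

**Proposition 6.** *Suppose that $y$ and the positive rationals $\mu,\xi$ have total bit length $b$. In time polynomial in $b$ and $p$, one can compute $\log w_y(\mu,\xi)$ within $2^{-p}$ and sample $N$ within total variation distance $2^{-p}$. Also, $\sigma\le2^{O(b)}$.*

*Proof.* Factor out $\mu^y\xi^{\kappa y-1}$ and treat the term $n=y$ separately. What remains is $\sum_{j\ge1}e^{A(j)}$, where

$$A(x)=x\log t-\log\Gamma(x+1)-\log\Gamma(\kappa(y+x)).$$

The series $(\log\Gamma)''(x)=\sum_{i\ge0}(x+i)^{-2}$ gives

$$-A''(x)\ge\frac1{x+1}\quad(x\ge1),\qquad|A''(\omega)|=O\Big(\frac1{\operatorname{Re}\omega}\Big)\quad(\omega\in\mathbb C,\ \operatorname{Re}\omega\ge1).\tag{10}$$

Let $x_*$ maximize $A$ on $[1,\infty)$. Since $A'(x)\le\log(t/x)+O(1)$, we have $x_*\le2^{O(b)}$. By (10), bisection with $O(b)$-bit values of $A'$ finds an integer $J\ge1$ within distance one of $x_*$. Again by (10), the sum is at least a constant times $e^{A(x_*)}$, and

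$$A(x)\le A(x_*)-\frac{(x-x_*)^2}{2\max(x,x_*)+2}\qquad(x\ge1).\tag{11}$$

This proves the bound on $\sigma$.

Let $P$ be a sufficiently large constant multiple of $p+b$, and put $r=\lceil P+\sqrt{JP}\rceil$. By (11), the terms with $|j-J|>r$ form at most a fraction $2^{O(b)}e^{-\Omega(P)}$ of the sum, and we discard them. If $r>J/4$, only $O(P)$ terms remain, and we add them directly.

Otherwise $x_*>1$ and $A'(x_*)=0$. By (10),

$$|A(\omega)-A(J)|=O(r^2/J)=O(P)\qquad\text{for }|\omega-J|\le2r.$$

Cauchy's estimate shows that a Taylor polynomial of degree $O(P)$ approximates $e^{A(\omega)-A(J)}$ within $2^{-P}$ for $|\omega-J|\le r$. Its coefficients can be computed to polynomially many bits from values of the polygamma functions. Faulhaber's formula then sums it over any integer interval in polynomial time.

In both cases we obtain every partial sum to the same accuracy. Bisection on the distribution function therefore samples $N$. □

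#### 3.3.2. Integrating a Log-Concave Function

We use the following theorem (Dyer et al., 1991; see also Lovász & Simonovits, 1993). Suppose a convex body is given by a weak membership oracle, an inner ball, and an outer ball. One can estimate its volume to relative error $\varepsilon$ with probability $1-\delta$, and sample within total variation distance $\varepsilon$ of its uniform law. The time is polynomial in the dimension, the bit lengths of the balls, $1/\varepsilon$, and $\log(1/\delta)$. Samples are output to a prescribed polynomial number of bits.

The extension to log-concave functions is standard (Applegate & Kannan, 1991; Lovász & Vempala, 2006). We derive the version we need, since our functions have a very large range. Write $B_L=[2^{-L},2^L]^D$.

**Proposition 7.** *Let $U$ be convex on $B_L$, with $|U|\le2^{H}$, and suppose an oracle evaluates $U$ to any requested number of bits. One can estimate $\log\int_{B_L}e^{-U}$ within $\varepsilon$ with probability $1-\delta$, and sample from the normalized density within total variation distance $\varepsilon$. The time, including the precision requested, is polynomial in $D,L,H,1/\varepsilon$, and $\log(1/\delta)$.*

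*Proof.* The ellipsoid method (Grötschel et al., 1988) finds $x_0\in B_L$ and a rational $u$ with $U(x_0)\le u-\varepsilon$ and $\min U\ge u-2\varepsilon$. Replacing $U$ by $\max(U,u)$ changes the integrand by a factor of at most $e^{2\varepsilon}$. The new integral is

$$e^{-u}\int_0^\infty e^{-s}\operatorname{vol}(C_s)\,ds,\qquad C_s=\{x\in B_L:U(x)\le u+s\}.$$

The bodies $C_s$ increase with $s$. Shrinking toward $x_0$ shows that $\operatorname{vol}(C_s)\le s^D\operatorname{vol}(C_1)$ for $s\ge1$. We may therefore stop at $s=O(D\log(D+1)+\log(1/\varepsilon))$, and round $s$ in $C_s$ down to a multiple of $\varepsilon$. This changes the integrand by a relative $L^1$ error of $O(\varepsilon)$, and leaves a positive combination of the indicators of polynomially many convex bodies.

Each body contains a copy of $B_L$ shrunk toward $x_0$ by the factor $\varepsilon2^{-H-1}$. Since $U(x_0)\le u-\varepsilon$, evaluating $U$ gives a weak membership oracle for it. Apply the theorem above to each body, and rescale $\varepsilon$. □

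#### 3.3.3. The Algorithm

Call a cell *low* if $y_v<\tau$. For a set $Z$ of cells with count zero, set $\xi_v=0$ on $Z$ and define, as a function of the remaining coordinates,

$$F_Z(\xi)=\prod_{v\in Z}e^{-\mu_v}\prod_{v\notin Z}f_{y_v,\rho_v}(\mu_v,\xi_v).$$

By Proposition 1, $\mathcal L=\sum_Z\int F_Z$, where $Z$ is the set of empty cells. When there are no low cells, Algorithm 1 reduces to a single log-concave integration.

**Algorithm 1**

```
for each set Z of cells with count zero:
1:   skip Z if F_Z is identically zero
2:   restrict F_Z to a box B_L
3:   approximate F_Z by a positive sum of log-concave functions
4:   integrate each summand using Propositions 6 and 7
return the logarithm of the total, or "zero" if every Z was skipped
```

**Theorem 2.** *Fix a rational $\kappa>0$, and consider model (1)–(2) with negative binomial offspring. On inputs with $z$ low cells, the three problems of Section 2 can be solved in randomized time $(\ell/\varepsilon)^{O(1+z)}$. In particular, there is an FPRAS for the likelihood when every count is at least $\tau$.*

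*Proof.* There are at most $2^z$ sets $Z$, since $\tau\ge1$. Fix one. If it contains every cell, $F_Z$ is an explicit constant, so assume that it does not.

*Line 1.* Each $\mu_v$ is affine with nonnegative coefficients, so on the open orthant it is either identically zero or everywhere positive. Thus $F_Z$ vanishes identically if some $v\notin Z$ has $\mu_v\equiv0$, or $\rho_v=0<y_v$, or $(\rho_v,y_v)=(1,0)$. Otherwise $F_Z$ is everywhere positive. This also decides whether $\mathcal L=0$.

Suppose $F_Z$ is positive. Bound each series below by its first nonzero term, and above using $1/\Gamma\le2$ on $(0,\infty)$. This gives

$$|\log F_Z|\le2^{\operatorname{poly}(\ell,L)}\quad\text{on }B_L.\tag{12}$$

Taking $L=1$ shows that $\int F_Z\ge\exp(-2^{\operatorname{poly}(\ell)})$.

*Line 2.* We first bound the mass where some coordinate is large. Under the prior, for $0\le\theta\le1/2$,

$$\mathbb E[e^{\theta\xi_v}\mid\text{earlier cells}]=\exp\big(\mu_v((1-\theta)^{-\kappa}-1)\big)\le\exp(2^{\kappa+1}\theta\mu_v).$$

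List the cells in time order, and let $T_i$ be one plus the sum of the first $i$ totals $\xi_v$. Let $\Lambda\geq1$ bound all entries of $\lambda$ and $R$, and put $C=1+2^{\kappa+1}\Lambda$. Then $\mathbb Ee^{\theta T_i}\le\mathbb Ee^{C\theta T_{i-1}}$. Iterating from $\theta=C^{-Kd}/2$ gives

$$\Pr\big(\max_v\xi_v>2^L\big)\le2\exp\big(-2^{L-1}C^{-Kd}\big).$$

This also bounds the integral of $F_Z$ over that region.

Next we bound the mass where some coordinate is small. As a function of $\xi_v$ alone,

$$F_Z=\xi_v^{\kappa-1}e^{-c\xi_v}g(\xi_v),\qquad c=1+\sum_{v'}R_{vv'},$$

where $g$ is nondecreasing. Comparing the intervals $(0,\eta)$ and $(\eta,1/c)$ shows that the fraction of the mass with $\xi_v<\eta$ is at most $e(c\eta)^\kappa/(1-(c\eta)^\kappa)$.

Together, these bounds give an $L=\operatorname{poly}(\ell,\log(1/\varepsilon))$ for which $B_L$ carries all but a fraction $\varepsilon$ of $\int F_Z$.

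*Line 3.* By Definition 1 and Proposition 5,

$$F_Z=\widetilde F_Z\prod_{v\text{ low},\ v\notin Z}\mu_v^{-\kappa}\,\xi_v^{-1-\kappa^2},$$

where $\widetilde F_Z$ is log-concave. Each of the at most $2z$ extra factors has the form $x^{-a}$, where $a>0$ is fixed, $x$ is affine in $\xi$, and $|\log x|\le L'=\operatorname{poly}(\ell,L)$ on $B_L$. We discretize the identity

$$x^{-a}=\frac1{\Gamma(a)}\int_0^\infty\theta^{a-1}e^{-\theta x}\,d\theta.$$

Put $\theta_i=e^{i\gamma}$ and $c_i=(\theta_{i+1}^a-\theta_i^a)/\Gamma(a+1)$. Monotonicity of $e^{-\theta x}$ and the relation $c_{i+1}=e^{a\gamma}c_i$ give

$$x^{-a}\le\sum_{i\in\mathbb Z}c_ie^{-\theta_ix}\le e^{a\gamma}x^{-a}.$$

Keeping only $|\log\theta_i|\le O(L'+\log(1/\gamma))$ adds relative error $O(\gamma)$. Take $\gamma$ to be a small constant times $\varepsilon/(z+1)$, and multiply out. This approximates $F_Z$ on $B_L$, within a factor $e^{O(\varepsilon)}$, by a sum of $(\ell/\varepsilon)^{O(z)}$ terms. Each term is $\widetilde F_Z$ times the exponential of an affine function, and so is log-concave.

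*Line 4.* Proposition 6 evaluates the logarithm of each term, and a bound of the form (12) holds for it. Apply Proposition 7, with total failure probability at most $\min(\varepsilon,1/4)$. All terms are positive, so the sum of the estimates is within a factor $e^{O(\varepsilon)}$ of $\mathcal L$.

*Sampling.* Choose a term with probability proportional to its estimated integral, and draw $\xi$ from it. Given $\xi$ and $y$, the counts $N_v$ are independent. They vanish on $Z$, equal $y_v$ if $\rho_v=1$, and otherwise have the law of the index $N$ in $w_{y_v}((1-\rho_v)\mu_v,\xi_v)$. Proposition 6 samples this law. It is an exponential family in $\log t$, so it changes in total variation at rate at most $\sigma\le2^{\operatorname{poly}(\ell,L)}$. Hence polynomially many bits of $\xi$ suffice. The total error is $O(\varepsilon)$, and rescaling $\varepsilon$ completes the proof. □

## 4. Hardness

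We now show that the threshold cannot be lowered. Let $\pi$ be any fertility law with finite positive mean, and fix a count $y$ that is not regular for $\pi$. The constants in the construction depend only on $\pi$ and $y$. They can therefore be built into the reduction, and we need only prove that they exist.

**Sensors.** Put $r=y+1$ and

$$k(x)=(xe^{1-x})^r\qquad(x\ge0).$$

This function takes values in $[0,1]$, equals one only at $x=1$, and vanishes at infinity. Let $x$ be an affine function, with nonnegative rational coefficients, of the totals at one time step. A *sensor on $x$* is a childless cell at the next step, with intensity $rx$, perfect detection, and count $r$. It multiplies the integrand of (3) by $\operatorname{Poi}(r;r)\,k(x)$.

**A factor with two peaks.** The next result turns a failure of log-concavity into a binary choice.

**Proposition 8.** *There is a finite collection of cells at steps 2 and 3, with counts in $\{y,y+1\}$ and rational parameters, that has the following property. When it is attached to two totals $s=(s_1,s_2)$ at step 1, the conditional probability $G(s)$ of its counts is continuous and symmetric on $[0,\infty)^2$, and*

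$$G(1,0)>G(\tfrac12,\tfrac12).$$

*Children in this collection appear one step after their parents.*

*Proof.* For positive integers $c$ and $L$, define the positive continuous function

$$W(\mu,a)=\operatorname{Poi}(y;a)\int Q_{y,1/2}(\mu,d\xi)\,k(a+\xi/c)^L\qquad(\mu,a>0).$$

We claim that $W$ fails to be log-concave for some $c$ and $L$.

For each $c$, let $u$ have density proportional to $k(1+u/c)^L$ on $u>-c$. Choose $L=L(c)$ so that $|u|\le1/c$ with probability at least $1-1/c$. Draw $(\mu,\xi)$ independently from the probability measure $M_y/2$, and put $\zeta=\xi-u$. Reweight the law of $(\mu,\zeta)$ by $\mathbf 1_{\zeta<c}\operatorname{Poi}(y;1-\zeta/c)$ and normalize. The resulting density is proportional to $W(\mu,1-\zeta/c)$ on $\{\mu>0,\ \zeta<c\}$. The weights are bounded by one and converge locally uniformly to $\operatorname{Poi}(y;1)>0$. Hence these laws converge weakly to $M_y/2$ as $c\to\infty$.

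Weak limits of log-concave probability measures are log-concave, and a log-concave measure on $\mathbb R^2$ that is not supported on a line has a log-concave density (Borell, 1974). The measure $M_y$ is not supported on a line: its first marginal has a density, and each $Q_{y,1/2}(\mu,\cdot)$ mixes laws with different means. So if every $W$ were log-concave, $y$ would be regular. This proves the claim.

Fix such $c$ and $L$. By continuity, there are rational points $p^+,p^-\in(0,\infty)^2$ with

$$W(p^+)\,W(p^-)>W\big(\tfrac12p^++\tfrac12p^-\big)^2.\tag{13}$$

Write $(\mu(s),a(s))=s_1p^++s_2p^-$. For each integer $H\ge1$, choose a positive rational $\beta_H$ such that $H\bar\nu\beta_H\to1$. Use the following cells:

- At step 2, a cell with intensity $\mu(s)$, detection probability $1/2$, count $y$, and total $\xi$.
- At step 2, a cell with intensity $Ha(s)$, detection probability $1/H$, count $y$, and total $\xi'$.
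- At step 3, $L$ sensors on $\beta_H\xi'+\xi/c$.

Let $g_H(s)$ be the probability of these counts given $s$. It is continuous, because $Q_{y,\rho}(\mu,\cdot)$ is continuous in total variation for $\mu\ge0$.

The second cell shows its count with probability $\operatorname{Poi}(y;a(s))$. Given that count, $\xi'$ is a sum of $y+\operatorname{Poisson}((H-1)a(s))$ fertilities, so $\beta_H\xi'\to a(s)$ in probability. For $s\ne0$ it follows that

$$g_H(s)\to\operatorname{Poi}(r;r)^L\,W(\mu(s),a(s)).$$

Take two copies of the construction, with $s_1$ and $s_2$ exchanged in the second. Then $G(s)=g_H(s_1,s_2)\,g_H(s_2,s_1)$, and (13) gives the result for large $H$. □

**The reduction.** We use the gap form of maximum cut (Berman & Karpinski, 1999). There are constants $0\le\alpha<\alpha'\le1$ for which the following problem is NP-hard. The input is a graph with $m$ edges, maximum degree three, and no isolated vertices. One must distinguish the case where some bipartition leaves at most $\alpha m$ edges uncut from the case where every bipartition leaves at least $\alpha'm$ uncut.

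**Theorem 3.** *Let $\pi$ have finite positive mean, and suppose that $y$ is not regular for $\pi$. There is a constant $c_0>0$ such that it is NP-hard to estimate $\log\mathcal L$ within $c_0d$. This holds even when $K=3$, children appear one step after their parents, every count is $y$ or $y+1$, and the parameters come from a fixed finite set of rationals.*

*Proof.* We first choose the vertex and edge factors. Let $I=\{s\ge0:s_1+s_2=1\}$, with coordinate $x=s_1-1/2$. Let $G_*>0$ be the maximum of $G$ on $I$, and let $S$ be the set where it is attained. By Proposition 8, $S$ is compact and symmetric, and does not contain $x=0$. Let $s^+$ and $s^-$ be its points closest to the midpoint, with coordinates $\pm x_0$. Define

$$E(s,s')=k\Big(\frac{1+s_1+s_1'}2\Big)\,k\Big(\frac{1+s_2+s_2'}2\Big)\le1.$$

On $I\times I$ this equals $(1-(x+x')^2/4)^r$. Put $b=-r\log(1-x_0^2)>0$. Then $E(s^+,s^-)=1$ and $E(s^+,s^+)=E(s^-,s^-)=e^{-b}$. Also $E\le e^{-b}$ at any two points of $S$ on the same side of the midpoint.

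Let $\eta=b(\alpha'-\alpha)/8$. Choose disjoint open neighborhoods $O^+,O^-$ of the two halves of $S$ in $[0,\infty)^2$, such that $E\le e^{-b+\eta}$ on $O^+\times O^+$ and on $O^-\times O^-$. Write $O=O^+\cup O^-$. By compactness, there is an integer $A$ with $(G/G_*)^A<e^{-3b}$ on $I\setminus O$.

The closed sets $\{(G/G_*)^A\ge e^\eta\}$ and $\{(G/G_*)^A\ge e^{-3b}\}\setminus O$ do not meet $I$. Hence $k(s_1+s_2)$ is bounded away from one on both. Since $G\le1$, there is an integer $B$ for which $\Phi(s)=(G(s)/G_*)^A\,k(s_1+s_2)^B$ satisfies

$$\Phi\le e^\eta\text{ everywhere},\qquad\Phi\le e^{-3b}\text{ outside }O,\qquad\Phi(s^\pm)=1.$$

By continuity, choose neighborhoods $U^\pm$ of $s^\pm$ on which $\Phi\ge e^{-\eta}$. Choose them small enough that $E\ge e^{-\eta}$ between opposite neighborhoods and $E\ge e^{-b-\eta}$ within each one.

A *source* is a pair of step-1 cells, each with $\lambda=1$, $\rho=1/2$, and count $y$. Its state $s$ is its pair of totals divided by an integer $H'$, and this division is absorbed into $R$. Let $P$ be the law of $s$ given these two counts. The law of each total dominates a positive multiple of $\pi^{*n}$ for every $n\ge y$. Apply the law of large numbers with $n=y+\lfloor H's_j^\pm/\bar\nu\rfloor$ for $j=1,2$. It shows that, for a large fixed $H'$, both $P(U^+)$ and $P(U^-)$ are at least some $\delta>0$. Finally, choose an integer $T\geq1$ with $\delta^2\ge e^{-T\eta}$.

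Now take a graph with $m$ edges and $n\le2m$ vertices. Give each vertex $i$ a source with state $s^{(i)}$. Attach to it $TA$ copies of the cells of Proposition 8, and $TB$ sensors on $s^{(i)}_1+s^{(i)}_2$. For each edge, attach $T$ copies of the two sensors that define $E$. Pad the three steps to a common size $d=O(m)$ with isolated cells that have $\lambda=\rho=1$ and count $y$. The attached copies are independent given the sources, so

$$\mathcal L=C_1^n\,C_2^m\,C_3^{n'}\,\mathcal I,\qquad\mathcal I=\int\Psi^T\,dP^{\otimes n},\qquad\Psi=\prod_i\Phi(s^{(i)})\prod_{\text{edges }ij}E(s^{(i)},s^{(j)}).$$

Here $n'$ is the number of padding cells, and $C_1,C_2,C_3$ are positive constants.

Suppose some bipartition leaves at most $\alpha m$ edges uncut. Restrict each source to $U^+$ or $U^-$ according to its side. This event has probability at least $\delta^{2m}$, and on it $\Psi\ge e^{-(b\alpha+3\eta)m}$. Hence

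$$\log\mathcal I\ge-T(b\alpha+4\eta)m.$$

Suppose instead that every bipartition leaves at least $\alpha'm$ edges uncut. Consider any source states, and let $h$ of them lie outside $O$. Assign those $h$ vertices to arbitrary sides, and the others according to $O^\pm$. At least $\alpha'm-3h$ edges then have both ends in $O^+$ or both ends in $O^-$. Therefore

$$\log\Psi\le\eta n-3bh-(b-\eta)(\alpha'm-3h)\le-(b\alpha'-3\eta)m.$$

Since $b\alpha'=b\alpha+8\eta$, this gives

$$\log\mathcal I\le-T(b\alpha+5\eta)m.$$

The two cases differ by at least $T\eta m$, which is a fixed positive multiple of $d$ or more. Fixed rational approximations to $\log C_1$, $\log C_2$, and $\log C_3$ recover $\log\mathcal I$ from $\log\mathcal L$ to a small fraction of this gap. For small $c_0$, an estimate within $c_0d$ therefore distinguishes the cases. □

**Corollary 2 (Dichotomy).** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Fix an integer $y_{\min}\ge0$, and consider the inputs to model (1)–(2) in which every count is at least $y_{\min}$. For negative binomial offspring with fixed rational dispersion, the likelihood has an FPRAS on these inputs if and only if $y_{\min}\ge\tau$. For Poisson offspring, and for any other fertility law with an atom and finite positive mean, it has no FPRAS for any $y_{\min}$.*

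*Proof.* Theorem 2 gives the algorithm. If $y_{\min}<\tau$, some count $y\ge y_{\min}$ is not regular. By Theorem 3, an FPRAS would then give $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. □

**Exact inference.** The dependence on $1/\varepsilon$ in Theorem 2 cannot be replaced by a dependence on $\log(1/\varepsilon)$, unless #P has randomized polynomial-time algorithms. Maennel (2020) gave a related reduction from the permanent for latent Dirichlet allocation.

**Proposition 9.** *Fix a rational $\kappa>0$ and an integer $r\ge1$. For negative binomial offspring, computing $\log\mathcal L$ within $2^{-p}$, with $p$ given in unary, is #P-hard. This holds even when $K=2$ and every count is at least $r$.*

*Proof.* Counting perfect matchings is #P-hard (Valiant, 1979). Take a graph with $2h$ vertices, none isolated, and $m$ edges. Use perfect detection throughout. Each edge becomes a step-1 cell with $\lambda=1$ and count $y\ge r$, so its total is gamma with shape $a=\kappa y$. Each vertex becomes a step-2 cell with count $r$, whose intensity is the sum of the totals of its edges. Pad with isolated cells that have $\lambda=1$ and count $r$.

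We have $\mathbb E[\xi^je^{-2\xi}]=3^{-a-j}(a)_j$, where $(a)_j$ is the rising factorial. Expanding the product of the step-2 probabilities therefore shows that $\mathcal L$ is an explicit positive factor times

$$\mathcal Z(a)=\sum\ \prod_{e=1}^m(a)_{j_e}.$$

The sum runs over the assignments of $r$ labeled copies of each vertex to incident edges, and $j_e$ is the number of copies assigned to $e$.

For $j\ge1$, we have $(a)_j=(j-1)!\,a+O(a^2)$. Every assignment uses at least $h$ edges, and those that use exactly $h$ correspond bijectively to perfect matchings. The coefficient of $a^h$ in $\mathcal Z$ is thus $((2r-1)!)^h$ times the number of perfect matchings.

The polynomial $\mathcal Z$ has integer coefficients and degree $2hr$. Its values at $a=\kappa y$, for $y=r,\dots,r+2hr$, are rationals of polynomial length with a known denominator. Polynomially many bits of $\log\mathcal L$ determine each value, and interpolation recovers the coefficient. □
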